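\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Sharp Smoothness Threshold for Optimal Local Ranking\\ in the Dynamic Bradley-Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel and spectral rankers for the dynamic Bradley-Terry model are fast, but they need not give the best forecasts. The Bayesian posterior gives the best forecasts and their exact uncertainty, but it couples the strength curves of all items. This paper determines how much smoothness is needed for the posterior to be computable locally. We consider $n$ items with independent random strength curves of H\"older exponent $\beta$ and H\"older constant $B$, each compared about $L$ times with random opponents. The answer is governed by $\Lambda=BL^{(1-4\beta)/6}$. If $\Lambda$ is small and $L$ exceeds a constant, then for every prior belief propagation converges geometrically to the exact posterior marginals as $n\to\infty$. The optimal forecast can then be approximated arbitrarily well in linear time, even if the prior is unknown. If $\Lambda$ and $L$ are large, then for some prior the Bayes forecast explains nearly all the variance of a winning probability, while every local ranker explains nearly none. The critical exponent is therefore $1/4$. The main tool is a Poisson inequality that turns the error bound of a kernel smoother into a bound on posterior covariances under an arbitrary prior.
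\end{abstract}

\section{Introduction}
\label{sec_intro}

Rating systems in sports, online games and recommendation follow many items whose strengths change over time. Each item typically meets a very small fraction of the others. The system has to forecast the next comparison, report the uncertainty of that forecast, and do so quickly. This paper asks when speed has to be paid for with accuracy.

The standard model for such data is that of \citet{BT1952} with time-varying scores, and it has been treated in two ways. The Bayesian approach puts a prior on the strength curves \citep{FT1994,Glickman1999,Dangauthier2007,Maystre2019}. Its posterior is optimal, but is a joint law of $n$ curves, and in practice it is replaced by simulation or by an approximation of unknown accuracy. The nonparametric approach assumes only smoothness and averages over time \citep{Bong2020,Karle2023,Araya2023}. In particular, \citet{Tian2023} combine kernel smoothing with the Rank Centrality of \citet{Negahban2017}. Their Kernel Rank Centrality (KRC) can be updated on-line. When every pair is compared many times, its coordinates are asymptotically normal and independent, because the group inverse of the underlying chain is nearly diagonal. Tracking bounds for the Elo system are given by \citet{Zanetti2026}.

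These results bound the errors of particular rankers. They do not say whether any fast ranker can match the best possible forecast. The diagonal approximation of \citet{Tian2023} suggests that one can, since it reduces the ranking problem to one problem per item. In sparse data, however, the error about an item depends on the errors about its opponents, and this feedback might support two self-consistent levels of accuracy.

The main contribution of this paper is a sharp criterion for when it does. Let each item take part in about $L$ comparisons, and let the curves have H\"older exponent $\beta$. For $\beta>1/4$ and $L$ above a constant, a local message passing method recovers the posterior of any fixed set of items in total variation. This holds under every prior in the class, with no Gaussian, Markov or convexity assumption. For $\beta<1/4$ and every large $L$, there is a prior under which all local rankers are nearly useless and the Bayes forecast is nearly perfect. The conditions of the two theorems match up to constants.

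Belief propagation was proposed for static ranking by \citet{Cantwell2022}, on the basis of the cavity method and numerical evidence. Proving its optimality by comparing a free with a revealed boundary on a tree is a known strategy, used for binary labels by \citet{MNS2016} and \citet{Yu2024}. \citet{ElAlaoui2021} show that local estimation is optimal on amenable graphs given a little side information, and that it can fail for group synchronization on random regular graphs. \citet{Rebeschini2015} analyze local filters under a weak interaction condition. Here the labels are whole curves, the graph is not amenable, and the total interaction of an item grows with $L$. Our covariance inequality adapts the idea of hiding synthetic observations among real ones from sample amplification \citep{Axelrod2020,Axelrod2024}. Our counterexample uses standard random coding bounds \citep[see][]{PPV2010} and resembles the stalling of iterative multiuser decoding \citep{Boutros2002}. To our knowledge, both the threshold and the existence of such a gap in the Bradley-Terry model are new.

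Section \ref{sec_dbt} gives the model, and Section \ref{sec_method} describes local rankers. Section \ref{sec_theo} states the results, and Section \ref{sec_diss} discusses their limits. All proofs are in the appendix.

\section{Dynamic Bradley-Terry model}
\label{sec_dbt}

Item $i\in[n]$ has a score $\pi_i(t)>0$ at time $t\in[0,1]$. We call $\theta_i=\log\pi_i$ its strength curve and do not normalize the scores. A comparison is called a game. Let $\sigma(x)=1/(1+e^{-x})$.

\begin{assumption}[Dynamic Bradley-Terry model]\label{A_bt}
The curves $\theta_1,\dots,\theta_n$ are independent with a common law $\Pi$ on $C[0,1]$. Independently of them, the pairs of items meet at the points of independent Poisson processes of rate $L/n$ on $[0,1]$. Given the curves and the schedule, the outcomes are independent, and $i$ beats $j$ at time $t$ with probability
\[
p_{ij}(t)=\frac{\pi_i(t)}{\pi_i(t)+\pi_j(t)}=\sigma\{\theta_i(t)-\theta_j(t)\}.
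\]
\end{assumption}

The data $Y$ consist of the participants, times and outcomes of all games. As in \citet{Tian2023}, the times are uniform and all pairs are treated alike. Their number of games per pair corresponds to $L/n$ and diverges. We are mainly interested in fixed $L$ and $n\to\infty$. In that regime there are too few games for consistent estimation of a curve, and the natural benchmark is the posterior. Under squared error the best estimate of a winning probability is
\[
p^*_{ij}(t)=\E[p_{ij}(t)\mid Y].
\]
For $t=1$ this is the forecast of the next game from all past games.

\section{Local Ranking}
\label{sec_method}

\subsection{Method}

For a game $e$ between $i$ and $j$, let $t_e$ be its time, and let $y_{ie}$ be $1$ if $i$ won and $-1$ otherwise. Belief propagation \citep{Pearl1988} maintains a law $\mu_{j\to e}$ for the curve of $j$ that leaves out the game $e$. Starting from $\mu^{(0)}_{j\to e}=\Pi$, it computes
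\begin{align}
\ell^{(r)}_{e\to i}(x)&=\int\sigma\big(y_{ie}\{x-\theta(t_e)\}\big)\,\mu^{(r-1)}_{j\to e}(d\theta),\label{f_bp1}\\
\mu^{(r)}_{i\to e}(d\theta)&\propto\Pi(d\theta)\prod_{f\ni i,\ f\neq e}\ell^{(r)}_{f\to i}(\theta(t_f)).\label{f_bp2}
\end{align}
The estimated posterior $\hat\mu_i^{(r)}$ of $\theta_i$ is given by \eqref{f_bp2} with the product over all games of $i$.

\begin{algorithm}
\caption{Belief propagation for strength curves}\label{Algorithm1}
\begin{algorithmic}[1]
\REQUIRE Games $Y$, prior $\Pi$, number of sweeps $r$.
\STATE Set all messages equal to $\Pi$.
\STATE Apply \eqref{f_bp1} and \eqref{f_bp2} to all games, $r$ times.
\RETURN The laws $\hat\mu_i^{(r)}$. The estimate $\hat p_{ij}(t)$ is the mean of $p_{ij}(t)$ under $\hat\mu_i^{(r)}\otimes\hat\mu_j^{(r)}$.
\end{algorithmic}
\end{algorithm}

Each update is a Bayesian binary regression for a single curve. Its cost depends on $\Pi$ but not on $n$, and the number of updates in a sweep is linear in the number of games.

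\subsection{Local and on-line rankers}

For $A\subset[n]$, let $Y_{A,r}$ consist of the games with a participant at distance at most $r-1$ from $A$ in the comparison graph. An estimator of $p_{ij}(t)$ is \emph{$r$-local} if it depends on the data only through $Y_{\{i,j\},r}$. It may use the prior and unlimited computation.

Algorithm \ref{Algorithm1} is $r$-local, so a new game affects only the beliefs of nearby items. The same is true of $r$ steps of the power method for a Rank Centrality matrix with a fixed normalizing constant, with or without kernel weights. Now consider any on-line system, such as Elo, that updates the two participants of a game from their current states and the outcome. Information then travels only along paths of games ordered in time. The expected number of such paths of length $r$ ending at a given item is at most $L^r/r!$. The system is therefore $r$-local outside an event of probability at most $2L^r/r!$.

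\section{Learning Theory}
\label{sec_theo}

We write $\|X\|_k=(\E\|X\|^k)^{1/k}$ and use the following class of priors, where $\kappa>1$, $B>0$ and $0<\beta\leqslant1$.

\begin{assumption}[Capability ratios and smoothness]\label{A_pi}
Under $\Pi$, $\sup_t|\theta(t)|\leqslant R:=\frac12\log\kappa$ almost surely, and
\[
\|\theta(t)-\theta(s)\|_6\leqslant B|t-s|^\beta,\qquad s,t\in[0,1].
\]
\end{assumption}

The first condition bounds the ratio of any two scores by $\kappa$. The second holds with $\beta=1$ for curves with uniformly bounded derivatives. It holds with $\beta=1/2$ for bounded Lipschitz functions of a Brownian motion or a stationary Ornstein-Uhlenbeck process. Define
\[
\Lambda=B\,L^{(1-4\beta)/6}.
\]
The constants $C_1,C_2,C_3$ below depend only on $\kappa$.

\begin{theorem}[Exactness below the threshold]\label{theorem_pos}
Suppose that Assumptions \ref{A_bt} and \ref{A_pi} hold and that $\rho:=C_1(\Lambda+L^{-1})<1$. Then for all $r\geqslant1$ and $1\leqslant k\leqslant n$,
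\[
\E\,d_{\rm TV}\Big(\PP\{(\theta_1,\dots,\theta_k)\in\cdot\mid Y\},\ \bigotimes_{i=1}^k\hat\mu_i^{(r)}\Big)
\leqslant C_2k\sqrt{L\rho^{\,r-1}}+\frac{8k^2L^{2r}}{n}.
\]
\end{theorem}

The theorem concerns the joint law of $k$ whole curves. Algorithm \ref{Algorithm1} is thus asymptotically optimal for every bounded loss involving a fixed number of items. A credible interval for $p_{12}(t)$ computed from it has its nominal coverage given all the data, up to an error whose mean is at most the stated bound. No undersmoothing or bias correction is needed. The product form is a counterpart, at fixed $L$, of the asymptotic independence of KRC. For fixed $L$, the choice $r=\lfloor\log n/(4\log L)\rfloor$ makes the error polynomially small in $n$.

The next theorem shows that the condition on $\Lambda$ cannot be weakened except in its constant.

\begin{theorem}[Failure above the threshold]\label{theorem_neg}
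Let $0<\epsilon<1$ and $\min(\Lambda,L)\geqslant C_3\epsilon^{-54}$. There is a prior $\Pi$, not depending on $n$, with the following properties. It is supported on finitely many infinitely differentiable curves, each satisfying $|\theta|\leqslant R$ and $|\theta(t)-\theta(s)|\leqslant B|t-s|^\beta$. Under Assumption \ref{A_bt}, $V:=\Var p_{12}(1)>0$ and
\begin{equation}\label{f_global}
\limsup_{n\to\infty}\E\{p^*_{12}(1)-p_{12}(1)\}^2\leqslant\epsilon V.
\end{equation}
In contrast, every sequence of $r_n$-local estimators $\hat p$ with $L^{2r_n}=o(n)$ satisfies
\begin{equation}\label{f_local}
\liminf_{n\to\infty}\E\{\hat p-p_{12}(1)\}^2\geqslant(1-\epsilon)V.
\end{equation}
\end{theorem}

Here $V$ is the risk of the constant forecast $1/2$. The power of $\epsilon$ has not been optimized. Since $\Lambda$ tends to zero or infinity with $L$ according to the sign of $1-4\beta$, the two theorems give the following.

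\begin{corollary}[Critical smoothness]
Fix $\kappa$, $B$ and $\beta$.
\begin{enumerate}
\item If $\beta>1/4$, then for all large $L$ Algorithm \ref{Algorithm1} is exact in the limit $n\to\infty$ followed by $r\to\infty$, uniformly over the priors in Assumption \ref{A_pi}.
\item If $\beta<1/4$, then there is $c>0$ such that, for all large $L$, some prior in that class has a limiting Bayes risk at most $L^{-c}$ times that of the best local ranker.
\item If $\beta=1/4$ and $L$ is large, the first conclusion holds for small $B$ and fails for large $B$.
\end{enumerate}
\end{corollary}

The exponent has a simple informal explanation. A kernel smoother estimates a curve with error $\delta\asymp L^{-\beta/(2\beta+1)}$. Uncertainty of this size about an opponent removes a fraction $\delta^2$ of the information in a game. A curve has about $L\delta^2$ effective parameters, and its Bayes risk can collapse when the information changes by a fraction $(L\delta^2)^{-1/2}$, but not faster. The strength of the feedback is the ratio $\sqrt L\delta^3$ of these fractions. Lemma \ref{lemma_cov} makes ``not faster'' precise. A direct use of the Cauchy-Schwarz inequality would give $L\delta^4$, which tends to zero only for $\beta>1/2$ and so misses Brownian dynamics.

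One attraction of KRC is that it needs no prior. Below the threshold, this is compatible with optimality.

\begin{theorem}[Unknown prior]\label{theorem_eb}
Fix $\kappa,B,\beta,L$ with $\rho<1$, a time $t\in[0,1]$ and $\epsilon>0$. There is a randomized estimator $\tilde p_{ij}(t)$ that does not use $\Pi$, takes $O(n)$ expected operations to prepare and $O(1)$ operations per pair, and satisfies
\[
\limsup_{n\to\infty}\ \sup_\Pi\ \E\{\tilde p_{12}(t)-p_{12}^*(t)\}^2\leqslant\epsilon .
\]
The supremum is over all priors satisfying Assumption \ref{A_pi}.
\end{theorem}

\section{Discussion}
\label{sec_diss}

On a random schedule, the size of $BL^{(1-4\beta)/6}$ decides whether local ranking is optimal throughout a smoothness class. Differentiable and Brownian strength curves lie on the favorable side once $L$ exceeds a constant. Kernel smoothing enters the proof as a certificate: the existence of a crude estimator with error well below $L^{-1/6}$ forces belief propagation to be exact.

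The results have several limits. Theorem \ref{theorem_neg} is unconditional, but it concerns local rankers, and we have not proved hardness for all polynomial-time algorithms. Its prior is built for the purpose and depends on $L$, so particular rough priors may still be easy. Theorem \ref{theorem_pos} is informative only while $L$ is at most a small power of $n$. The constant in the running time of Theorem \ref{theorem_eb} is very large. It remains open what the threshold is under rating-based matchmaking and on schedules with many short cycles.

\appendix

\section{Proofs of the results in Section \ref{sec_theo}}

We first pass to a tree. We then prove the covariance inequality and deduce Theorem \ref{theorem_pos}, before turning to Theorems \ref{theorem_neg} and \ref{theorem_eb}. Until the end of Section \ref{app_pos}, $c$ and $C$ denote positive constants that depend only on $\kappa$.

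We use two standard formulas for a Poisson process $\D$ with finite intensity $\lambda$ \citep[Chapters 4 and 19]{Last2017}. Write $\D+g$ for $\D$ with the point $g$ added, and let $f$ be bounded. Mecke's formula is
\[
\E\sum_{g\in\D}f(g,\D)=\int\E f(g,\D+g)\,\lambda(dg).
\]
If $\lambda=(1-u)\lambda_0+u\lambda_1$, the perturbation formula is
\[
\frac{d}{du}\E f(\D)=\int\E\{f(\D+g)-f(\D)\}\,(\lambda_1-\lambda_0)(dg).
\]

\subsection{Reduction to a tree}

In the tree model, each item has a Poisson$(L)$ number of children and plays each of them once at a uniform time. Curves and outcomes are generated as in Assumption \ref{A_bt}.

\begin{lemma}[Coupling]\label{lemma_couple}
Let $L\geqslant2$ and $|A|=k$. Up to labels, the schedule of $Y_{A,r}$ can be coupled with $k$ independent trees of depth $r$ so that they agree with probability at least $1-8k^2L^{2r}/n$.
\end{lemma}

\begin{proof}
Explore the graph from $A$ in breadth-first order. For each explored item, generate a Poisson$(L)$ number of games with uniform times and uniform opponents in $[n]$. Discard the games against the item itself or an item already explored. This produces the true schedule, and it agrees with the trees unless a label is repeated. If the trees have $N$ vertices, a repetition has probability at most $\E N^2/n$. The size of generation $l$ of one tree has second moment $L^{2l}+L^l(L^l-1)/(L-1)\leqslant2L^{2l}$. Hence $\|N\|_2\leqslant2\sqrt2\,kL^r$.
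\end{proof}

Let $Z$ be any observation on a curve $\theta\sim\Pi$. Define a new observation $Z^+$ on $\theta$ as a collection of a Poisson$(L)$ number of marks $g=(t,y,z)$. For each mark, $t$ is uniform, $(\theta',z)$ is an independent copy of $(\theta,Z)$, and $y=\pm1$ is the outcome of a game of $\theta$ against $\theta'$ at time $t$.

Let $F_0$ be the trivial observation, let $G_0=\theta$, and put $F_{r+1}=F_r^+$ and $G_{r+1}=G_r^+$. Thus $F_r$ is the record of games in the tree of depth $r$, and $G_r$ also reveals the curves at depth $r$.

Let $\mathbb H$ be the Sobolev space $H^3[-R,R]$, so that $\|f\|_{C^2}\leqslant C\|f\|_{\mathbb H}$. The map $\Phi(x)=\sigma(\cdot-x)$ from $[-R,R]$ to $\mathbb H$ is bounded and Lipschitz. Put
\[
q^t_Z=\E[\Phi(\theta(t))\mid Z]\in\mathbb H .
\]
For $g=(t,y,z)$, let $\ell_g=q_z^t$ if $y=1$ and $\ell_g=1-q^t_z$ if $y=-1$. Since $q_z^t$ is a mixture of logistic functions,
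\begin{equation}\label{f_ell}
c\leqslant\ell_g\leqslant1-c,\qquad|\ell_g'|\geqslant c,\qquad\|\ell_g\|_{C^2}\leqslant C .
\end{equation}
Let $\nu$ be the product of Lebesgue measure on $[0,1]$, counting measure on $\{\pm1\}$ and the law of $Z$. Given $\theta$, the observation $Z^+$ is a Poisson process with intensity $L\,\ell_g(\theta(t))\,\nu(dg)$. Its total mass is $L$ for every $\theta$, so the posterior is proportional to
\begin{equation}\label{f_post}
\Pi(d\theta)\prod_{g=(t,y,z)\in Z^+}\ell_g(\theta(t)).
\end{equation}
By induction, $\hat\mu^{(r)}$ at the root of a tree is the law of $\theta$ given $F_r$.

\subsection{A covariance inequality}

Fix an observation $Z$ and write $\D=Z^+$. Split $\D$ into $\D_1$ and $\D_2$ by fair coins. Given $\theta$, these are independent Poisson processes. The posterior given $(\D_1,\D_2)$ equals the posterior given $\D$, which we denote by $\mu$.

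\begin{lemma}[Kernel pilot]\label{lemma_pilot}
Let $\Lambda\leqslant1\leqslant L$. There are an estimator $\tilde\theta$ based on $\D_1$, with values in $[-R,R]$, and a number $\delta$ not depending on $Z$, such that
\[
\sup_t\|\tilde\theta(t)-\theta(t)\|_6\leqslant\delta,\qquad\sqrt L\,\delta^3\leqslant C(\Lambda+L^{-1}).
\]
\end{lemma}

\begin{proof}
Let $h=\min\{1,\Lambda^{-2/(2\beta+1)}L^{-2/3}\}$, so that $Lh\geqslant1$. The interval $I_t=[t-th,\,t-th+h]$ contains $t$ and lies in $[0,1]$. Let $W_t$ be $2/(Lh)$ times the number of wins in $\D_1$ during $I_t$, and let $\bar q^s=\E\Phi(\theta(s))$. Given $\theta$, this number of wins is Poisson with mean $\frac L2\int_{I_t}\bar q^s(\theta(s))\,ds$, whatever $Z$ is.

The sixth central moment of a Poisson$(\lambda)$ variable is $\lambda+25\lambda^2+15\lambda^3$. Also, Assumption \ref{A_pi} gives $\|\bar q^s(\theta(s))-\bar q^t(\theta(t))\|_6\leqslant Bh^\beta$ for $s\in I_t$. Therefore
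\[
\|W_t-\bar q^t(\theta(t))\|_6\leqslant C(Lh)^{-1/2}+Bh^\beta\leqslant C\big(L^{-1/2}+\Lambda^{1/(2\beta+1)}L^{-1/6}\big).
\]
Let $\tilde\theta(t)$ minimize $|\bar q^t(x)-W_t|$ over $x\in[-R,R]$. Since $(\bar q^t)'\geqslant c$, we may take $\delta$ to be a constant multiple of the last bound. Finally, $\Lambda^{3/(2\beta+1)}\leqslant\Lambda$.
\end{proof}

Fix $s\in[0,1]$ and put $\Psi=\Phi(\theta(s))$. Let $m=m(\D)$ be the mean of $\Psi$ under \eqref{f_post}, and let $\bar\theta(t)$ be that of $\theta(t)$. Define
\[
v_t=\Cov_\mu(\Psi,\theta(t))\in\mathbb H,\qquad
e_t=\E_\mu\big[\|\Psi-m\|\,\{\theta(t)-\bar\theta(t)\}^2\big].
\]
Conditional expectation contracts $L^6$, so a posterior mean has at most twice the $L^6$ error of any estimator. Lemma \ref{lemma_pilot} and the inequalities of Jensen and H\"older give
\begin{equation}\label{f_moments}
\|\Psi-m\|_6\leqslant C\delta,\qquad\|\theta(t)-\bar\theta(t)\|_6\leqslant2\delta,\qquad\E e_t^2\leqslant C\delta^6 .
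\end{equation}
For $f\in C^2[-R,R]$, Taylor expansion at $\bar\theta(t)$ gives
\begin{equation}\label{f_taylor}
\big\|\Cov_\mu\big(\Psi,f(\theta(t))\big)-f'(\bar\theta(t))\,v_t\big\|\leqslant\tfrac12\|f''\|_\infty\,e_t .
\end{equation}
By \eqref{f_post}, adding a mark $g=(t,y,z)$ changes the posterior mean by
\begin{equation}\label{f_add}
d_g:=m(\D+g)-m(\D)=\frac{\Cov_\mu\big(\Psi,\ell_g(\theta(t))\big)}{\bar\ell_g},\qquad\bar\ell_g=\E_\mu\ell_g(\theta(t)).
\end{equation}

\begin{lemma}[Posterior covariances]\label{lemma_cov}
If $\Lambda\leqslant1\leqslant L$, then
\[
L\int_0^1\E\|v_t\|^2\,dt\leqslant C\big(\sqrt L\,\delta^3+L\delta^6\big).
\]
\end{lemma}

\begin{proof}
We compare the effect of a real extra game with that of a game simulated from the pilot. Let $\tilde\ell_g=\ell_g(\tilde\theta(t))$, and define
\[
\mathcal E(\D)=\|\Psi-m(\D)\|^2,\qquad
U=\sum_{g\in\D_2}\Big\{\frac{\tilde\ell_g}{\ell_g(\theta(t))}-1\Big\}.
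\]
Both $\tilde\ell_g$ and $\ell_g(\theta(t))$ sum to one over $y$, so
\begin{equation}\label{f_zero}
\int\{\tilde\ell_g-\ell_g(\theta(t))\}\,\nu(dg)=0 .
\end{equation}
Thus $U$ has mean zero given $(\theta,\D_1)$. By \eqref{f_ell} and Lemma \ref{lemma_pilot},
\[
\E U^2=\frac L2\,\E\int\frac{\{\tilde\ell_g-\ell_g(\theta(t))\}^2}{\ell_g(\theta(t))}\,\nu(dg)\leqslant CL\delta^2 .
\]
Apply Mecke's formula to $\D_2$ given $(\theta,\D_1)$, and use \eqref{f_zero} to subtract $\mathcal E(\D)$. This gives
\[
\E[U\mathcal E(\D)]=\frac L2\,\E\int\{\tilde\ell_g-\ell_g(\theta(t))\}\{\mathcal E(\D+g)-\mathcal E(\D)\}\,\nu(dg).
\]
The second factor is $\|d_g\|^2-2\langle\Psi-m,d_g\rangle$. Condition on $(\D_1,\D_2)$, which fixes $\tilde\ell_g$ and $d_g$. The conditional mean of this factor is $\|d_g\|^2$. By \eqref{f_add}, the conditional mean of its product with $\ell_g(\theta(t))$ is $\bar\ell_g\|d_g\|^2-2\bar\ell_g\|d_g\|^2$. We obtain the identity
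\[
\E[U\mathcal E(\D)]=\frac L2\,\E\int(\tilde\ell_g+\bar\ell_g)\,\|d_g\|^2\,\nu(dg).
\]
Its left side is at most $\|U\|_2\|\Psi-m\|_4^2\leqslant C\sqrt L\,\delta^3$. Hence
\[
L\,\E\int\|d_g\|^2\,\nu(dg)\leqslant C\sqrt L\,\delta^3 .
\]
By \eqref{f_ell}, \eqref{f_taylor} and \eqref{f_add}, every mark $g$ with time $t$ satisfies $\|v_t\|\leqslant C(\|d_g\|+e_t)$. The result follows from \eqref{f_moments}.
\end{proof}

\subsection{Proof of Theorem \ref{theorem_pos}}
\label{app_pos}

Take $C_1\geqslant2$, so that $\rho<1$ implies $\Lambda\leqslant1$ and $L\geqslant2$. When the observation $F$ is a function of the observation $G$, define
\[
\Delta(F,G)=\sup_t\E\|q_G^t-q_F^t\|^2 .
\]

\begin{lemma}[Contraction]\label{lemma_contract}
If $C_1$ is large enough, then $\Delta(F^+,G^+)\leqslant\rho\,\Delta(F,G)$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $Z_u$ reveal $G$ with probability $u$ and $F$ otherwise, together with the result of the coin. Let $\D=Z_u^+$ and $\mathcal R(u)=\E\|\Psi-m(\D)\|^2$. Since $F^+$ is a function of $G^+$,
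\begin{equation}\label{f_gap}
\mathcal R(0)-\mathcal R(1)=\E\|q^s_{G^+}-q^s_{F^+}\|^2 .
\end{equation}

Consider one extra game at time $t$ against a fresh opponent. Let $g$ be its mark with the opponent's observation $G$, and let $g'$ be its mark with $F$. The function $m(\cdot)$ defined by \eqref{f_post} does not depend on $u$. Moreover, $m(\D+g')$ and $m(\D+g)$ are conditional means of $\Psi$ given nested $\sigma$-fields. The perturbation formula therefore yields
\[
-\mathcal R'(u)=L\int_0^1\E\{\mathcal E(\D+g')-\mathcal E(\D+g)\}\,dt=L\int_0^1\E\|d_g-d_{g'}\|^2\,dt .
\]
By \eqref{f_add}, $d_g-d_{g'}=\Cov_\mu(\Psi,f(\theta(t)))$ with $f=\ell_g/\bar\ell_g-\ell_{g'}/\bar\ell_{g'}$. By \eqref{f_ell}, $\|f\|_{C^2}\leqslant C\|q_G^t-q^t_F\|$. Thus \eqref{f_taylor} gives
\[
\|d_g-d_{g'}\|^2\leqslant C\,\|q_G^t-q_F^t\|^2\,\big(\|v_t\|^2+e_t^2\big).
\]
The first factor depends only on the fresh opponent and the second only on $\D$, so they are independent. Applying \eqref{f_moments} and Lemma \ref{lemma_cov} with $Z=Z_u$, and then Lemma \ref{lemma_pilot}, we get
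\[
-\mathcal R'(u)\leqslant C\big(\sqrt L\,\delta^3+L\delta^6\big)\Delta(F,G)\leqslant C(\Lambda+L^{-1})\,\Delta(F,G).
\]
Integrate over $u$, use \eqref{f_gap}, and take the supremum over $s$.
\end{proof}

It follows that $\Delta(F_r,G_r)\leqslant C\rho^r$. We next pass to the whole curve. Given $\theta$ and $F^+$, the opponents' observations $G$ are independent. Each has density $\ell_g(\theta(t))/\ell_{g'}(\theta(t))$ with respect to the law of $G$ given $F$, a law that does not involve $\theta$. Mutual information is at most the mean divergence from any such reference law. Hence, with $\operatorname{kl}$ the divergence between Bernoulli laws,
\[
I(\theta;G^+\mid F^+)\leqslant L\int_0^1\E\operatorname{kl}\big\{q^t_G(\theta(t)),q_F^t(\theta(t))\big\}\,dt\leqslant CL\,\Delta(F,G),
\]
where $F$ and $G$ in the middle term belong to an independent opponent. Pinsker's inequality now gives
\begin{equation}\label{f_tv}
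\E\,d_{\rm TV}\big\{\PP(\theta\in\cdot\mid G_r),\PP(\theta\in\cdot\mid F_r)\big\}\leqslant C\sqrt{L\rho^{\,r-1}} .
\end{equation}

Return to the finite model with $A=[k]$. Suppose that the schedule of $Y_{A,r}$ consists of $k$ disjoint trees. Given $Y$ and the curves at distance $r$ from $A$, the curves $\theta_1,\dots,\theta_k$ are independent, and each has the posterior given $G_r$ in its own tree. The posterior given $Y$ alone is the conditional mean of this product law. Also, $\hat\mu_i^{(r)}$ is the posterior given $F_r$. By convexity, the expected distance in the theorem, given such a schedule, is at most the sum over the $k$ trees of the corresponding expected distances between these two posteriors. For any other schedule it is at most one. Lemma \ref{lemma_couple} and \eqref{f_tv} complete the proof. \qed

\subsection{Proof of Theorem \ref{theorem_neg}}

The curves will be the words of a code that is slightly too large to be decoded from one item's games. Each item can then be narrowed down to a list of candidates. A global search can choose correctly among these lists, while a local rule cannot. In this subsection $c$ and $C$ are absolute constants.

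\paragraph{Step 1: the curves.}
Let $\eta=c_0\epsilon$, where $c_0>0$ is small and depends only on $\kappa$. Put
\[
\omega=\eta^3,\qquad\gamma=\omega^{-1}L^{-1/6},\qquad T=\lceil\omega^{-5}L^{2/3}\rceil,\qquad\tau=\omega L\gamma^4=\omega^{-3}L^{1/3}.
\]
With $C_3=30c_0^{-54}$ we have $L\geqslant\omega^{-18}$ and $\Lambda\geqslant30\,\omega^{-6}$. Consequently,
\begin{equation}\label{f_par}
\gamma\leqslant\omega^2,\qquad L\gamma^2/T\leqslant\omega^3,\qquad L\gamma^2=\omega^4\tau^2,\qquad T\leqslant\min(\tau^2,2\omega L).
\end{equation}
Define $a$ by $\sigma(2a)=\frac12+\gamma$, so that $a\leqslant3\gamma\leqslant R$. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, equal to one on $[-\frac14,\frac14]$, and with $|\varphi'|\leqslant5$. To a word $x\in\{\pm1\}^T$, extended periodically, associate the curve
\[
\theta_x(t)=a\sum_{b\in\mathbb Z}x_b\,\varphi(Tt-b).
\]
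Its $\beta$-H\"older constant is at most $5aT^\beta\leqslant30\,\omega^{-6}L^{(4\beta-1)/6}\leqslant B$.

Reading time modulo one, call $\{t:|Tt-b|<\frac12\}$ block $b$, and call its middle half the plateau. Let $x_i$ be the word of item $i$. At position $s=Tt-b$ in block $b$,
\begin{equation}\label{f_linear}
p_{ij}(t)=\tfrac12\{1+\gamma(s)(x_{ib}-x_{jb})\},\qquad\gamma(s)=\sigma(2a\varphi(s))-\tfrac12\in[0,\gamma].
\end{equation}
On the plateaus $\gamma(s)=\gamma$, and $t=1$ lies on a plateau.

\paragraph{Step 2: two channels.}
Consider the following channel with an input bit $x$. Its output consists of a Poisson$(L/T)$ number of independent marks $(s,y,z)$. The position $s$ is uniform on $(-\frac12,\frac12)$, the variable $z$ equals $-1,0,1$ with probabilities $\omega/2,1-\omega,\omega/2$, and
\[
\PP(y\mid x,s,z)=\tfrac12\{1+y\gamma(s)(x-z)\},\qquad y=\pm1 .
\]
This describes one block when each opponent's bit is revealed with probability $\omega$. Let $O^\omega$ be the output of $T$ independent uses of the channel on a word. Let $O^0$ be the same output with every $z$ deleted.

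For a uniformly distributed word and $\alpha\in\{0,\omega\}$, let $\imath_\alpha(x)$ be the logarithm of the density of $O^\alpha$ given $x$ with respect to its marginal law. Put $J_\alpha=\E\imath_\alpha(x)$. We claim that
\begin{equation}\label{f_info}
J_\omega\leqslant2L\gamma^2,\qquad\Var\imath_\alpha(x)\leqslant CL\gamma^2,\qquad0\leqslant J_\omega-J_0\leqslant2\tau .
\end{equation}

For the first bound, compare the law of $y$ with the reference law $\frac12\{1-y\gamma(s)z\}$. The $\chi^2$ divergence per mark is at most $\gamma^2/(1-\gamma^2)\leqslant2\gamma^2$, and there are $L$ marks on average.

For the second, let $\xi$ be the posterior mean of a uniform bit given some observation, and let $I$ be their mutual information. Then
\begin{equation}\label{f_bit}
\tfrac12\E\xi^2\leqslant I\leqslant\E\xi^2 .
\end{equation}
The variable $\imath_\alpha(x)$ is a sum of $T$ independent terms $\log(1+x_b\xi_b)$. Given the output, such a term has second moment $\sum_\pm\frac12(1\pm\xi_b)\log^2(1\pm\xi_b)\leqslant C\xi_b^2$. So the variance is at most $CJ_\alpha$.

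For the third, $J_\omega-J_0$ is the information in the variables $z$ given $O^0$. Given $(x,s,y)$, we have $z=0$ with probability $1-\omega$, and $z=\pm1$ with probabilities
\[
\frac\omega2\Big\{1\mp\frac{y\gamma(s)}{1+xy\gamma(s)}\Big\}.
\]
Compare this with the reference probabilities $1-\omega$ and $\frac\omega2\{1\mp y\gamma(s)\}$, which do not involve $x$. The $\chi^2$ divergence is at most $2\omega\gamma^4$ per mark, for a total of $2\omega L\gamma^4=2\tau$. This proves \eqref{f_info}.

\paragraph{Step 3: the prior.}

\begin{lemma}\label{lemma_code}
There is a law on $\{\pm1\}^T$, invariant under cyclic shifts and under $x\mapsto-x$, for which
\[
\max_b\E\big(\E[x_b\mid O^\omega]\big)^2\leqslant\omega^2,\qquad H(x\mid O^0)\leqslant C\tau,
\]
where $H$ is Shannon entropy.
\end{lemma}

\begin{proof}
Let $\mathcal C$ consist of $M=\lceil e^{J_\omega+2\tau}\rceil$ independent uniform words $x^{(1)},\dots,x^{(M)}$. Transmit $x=x^{(K)}$, where $K$ is uniform on $[M]$.

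Fix $b$, and let $O_{-b}$ be $O^\omega$ without block $b$. Let $\imath$ be the corresponding information density, and let $w_k=\PP(K=k\mid\mathcal C,O_{-b})$. These weights are independent of column $b$ of $\mathcal C$. Hence
\[
\E\big(\E[x_b\mid\mathcal C,O_{-b}]\big)^2=\E\sum_kw_k^2=\E w_K .
\]
Let $\E'$ denote expectation when $O_{-b}$ has its marginal law and is independent of $\mathcal C$. Then
\[
\E\big[w_K1\{\imath(x)\leqslant J_\omega+\tau\}\big]
=\frac1M\,\E'\sum_kw_k\,e^{\imath(x^{(k)})}1\{\imath(x^{(k)})\leqslant J_\omega+\tau\}\leqslant e^{-\tau}.
\]
By Chebyshev's inequality, \eqref{f_par} and \eqref{f_info}, we have $\PP\{\imath(x)>J_\omega+\tau\}\leqslant C\omega^4$. Since $\tau\geqslant\omega^{-3}$, it follows that $\E w_K\leqslant C\omega^4$. Given $x_b$, the output in block $b$ is independent of $(\mathcal C,O_{-b})$. So \eqref{f_bit} and \eqref{f_par} give
\begin{equation}\label{f_c1}
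\E\big(\E[x_b\mid\mathcal C,O^\omega]\big)^2\leqslant2\{I(x_b;\mathcal C,O_{-b})+J_\omega/T\}\leqslant C\omega^3 .
\end{equation}

Next, for $k\neq K$ the variable $e^{\imath_0(x^{(k)})}$ has mean one given $(K,x,O^0)$. By Jensen's inequality and \eqref{f_info},
\begin{equation}\label{f_c2}
\begin{aligned}
H(K\mid\mathcal C,O^0)&=\E\log\sum_ke^{\imath_0(x^{(k)})-\imath_0(x)}\leqslant\E\log\big(1+Me^{-\imath_0(x)}\big)\\
&\leqslant\log2+\E|\log M-\imath_0(x)|\leqslant C\tau .
\end{aligned}
\end{equation}

By Markov's inequality, some fixed code satisfies both \eqref{f_c2} and the average of \eqref{f_c1} over $b$, with the constants tripled. Apply a uniform cyclic shift and a uniform sign to a uniform word of this code. The channels are invariant under cyclic shifts and under $(x,y,z)\mapsto(-x,-y,-z)$. Revealing the shift and the sign can only increase the second moment of a posterior mean. So for each $b$ this moment is at most $3C\omega^3\leqslant\omega^2$. The conditional entropy increases by at most $\log(2T)\leqslant C\tau$.
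\end{proof}

Let $\Pi$ be the law of $\theta_x$ for this random word. Each bit is uniform, so $V=\gamma^2/2$ by \eqref{f_linear}.

\paragraph{Step 4: local rankers fail.}
We show by induction that $\E(\E[x_b\mid F_r])^2\leqslant\omega^2$ for all $b$ and $r$. This is clear for $r=0$. Assume it for $r$, and consider a game of $F_{r+1}$ in block $b$. Let $\xi$ be the posterior mean of the opponent's bit given that opponent's observation $F_r$. By \eqref{f_linear}, the likelihood factor of the game is $\frac12\{1+y\gamma(s)(x_b-\xi)\}$. The marks $(t,y,\xi)$ are therefore sufficient for $x$.

We have $\E\xi=0$ and $\E|\xi|\leqslant\omega$. Given $\xi$, set $z=\operatorname{sign}\xi$ with probability $|\xi|$. Otherwise let $z$ be a fair sign or zero, with fixed probabilities chosen so that $\PP(z\neq0)=\omega$. Then $\E[z\mid\xi]=\xi$, and $z$ has the law in Step 2.

Now start from $O^\omega$, and replace each $z$ by a draw from the law of $\xi$ given $z$. Since $\PP(y\mid x,s,z)$ is affine in $z$, the result has the same law given $x$ as the marks $(t,y,\xi)$. Thus these marks can be simulated from $O^\omega$, and Lemma \ref{lemma_code} completes the induction.

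On two independent trees of any depth, the mean posterior variance of $p_{12}(1)$ is therefore at least $(1-\omega^2)V$. Lemma \ref{lemma_couple} with $k=2$ gives \eqref{f_local}.

\paragraph{Step 5: a global ranker succeeds.}
All limits in this step are as $n\to\infty$ with the other parameters fixed. Add fictitious games in which $i$ beats itself, at rate $L/(2n)$ for each $i$. Given the curves, wins of $i$ over $j$ then occur at rate $Lp_{ij}(t)/n$ for all ordered pairs. Set each game aside with probability $n^{-1/2}$. Until the last paragraph we use only the remaining games.

Let $O_i$ record the times of the wins and losses of $i$, without the opponents. The law of $(x_i,O_i)$ converges in total variation to that of $(x,O^0)$. Let $H_0=C\tau\geqslant1$ be the entropy bound in Lemma \ref{lemma_code}. Let the list $\mathcal L_i$ contain one fixed word and all words whose posterior probability given $O^0=O_i$ is at least $e^{-H_0/\eta}$. Counting and Markov's inequality give
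\begin{equation}\label{f_list}
\log|\mathcal L_i|\leqslant2H_0/\eta\leqslant C\eta^2L\gamma^4,\qquad\PP(x_i\notin\mathcal L_i)\leqslant\eta+o(1).
\end{equation}

For an assignment $x'=(x_i')_{i\leqslant n}$ of words, consider the $N_b$ games on plateau $b$. Let $S_b(x')$ be the empirical covariance, over these games, between the $b$th bits that $x'$ assigns to the winner and to the loser. Put
\[
S(x')=\frac1{T\gamma^2}\sum_bS_b(x'),\qquad Q_b(x')=\frac1n\sum_ix'_{ib}x_{ib}.
\]
The statistic $S$ is observable. We claim that, with probability tending to one,
\begin{equation}\label{f_uniform}
\max_{x'\in\prod_i\mathcal L_i}\Big|S(x')-\frac1T\sum_bQ_b(x')^2\Big|\leqslant C\eta .
\end{equation}

To prove this, let $\mathcal G$ be generated by
\begin{itemize}
\item the curves and all games off the plateaus;
\item the time of each plateau game and the true bits of its winner and loser;
\item each item's numbers of wins and losses on each plateau.
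\end{itemize}
The lists are $\mathcal G$-measurable, because the likelihood depends on the plateau games only through these counts. Before conditioning on the counts, the winners and losers of the plateau games are independent and uniform among the items with the prescribed bits. Group the winner slots by plateau and true bit, and do the same for the loser slots. Given $\mathcal G$, the labels in these $4T$ groups are independent uniform arrangements of fixed multisets.

Let $\lambda_b(x')$ be half the difference between the averages of $x'_{ib}$ over the winner slots with true bit $1$ and with true bit $-1$. Define $\lambda'_b(x')$ in the same way for the loser slots. Given $\mathcal G$, the mean assigned bit in a slot is an affine function of its true bit, with slope $\lambda_b$ or $\lambda_b'$. The empirical means over all winners and all losers are $\mathcal G$-measurable. Hence, with $x$ the true assignment,
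\[
\E[S_b(x')\mid\mathcal G]=\lambda_b(x')\,\lambda_b'(x')\,S_b(x).
\]
The pair of true bits $(u,u')$ of the winner and loser has limiting frequency $\frac14\{1+\gamma(u-u')\}$. Under this law the means are $\gamma$ and $-\gamma$, and $\E uu'=0$. Thus $S_b(x)\to\gamma^2$ in probability. Also $N_b/n\to L/(4T)$.

Given the curves, the items' numbers of wins on plateau $b$ are independent Poisson variables. Among items with the same bit they have a common mean, which tends to $L(1\pm\gamma)/(4T)$. By the law of large numbers, with probability tending to one the normalized counts in each group are within $C\sqrt{T/L}\leqslant C\eta$ of the constant weights $2/n$ in $\ell_1$. The same holds for losses. On this event $\lambda_b(x')$ and $\lambda_b'(x')$ are within $C\eta$ of $Q_b(x')$ for all $x'$ and $b$. This proves \eqref{f_uniform} with $\E[S(x')\mid\mathcal G]$ in place of $S(x')$.

With probability tending to one, $nL/(8T)\leqslant N_b\leqslant nL/(2T)$ for all $b$. There are then at most $nL$ slots, and exchanging two labels in a group changes $S(x')$ by at most $4/(T\gamma^2N_b)\leqslant C/(nL\gamma^2)$. Expose the labels one at a time. The martingale increments obey the same bound, so Azuma's inequality \citep[see][]{McDiarmid1989} gives
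\[
\PP\big\{|S(x')-\E[S(x')\mid\mathcal G]|>v\mid\mathcal G\big\}\leqslant2\exp(-c\,v^2nL\gamma^4).
\]
By \eqref{f_list} there are at most $\exp(C\eta^2nL\gamma^4)$ assignments. A union bound with $v$ a large multiple of $\eta$ proves \eqref{f_uniform}.

Let $\hat x$ maximize $S$ over $\prod_i\mathcal L_i$. If a fraction $f$ of the true words are missing from their lists, some assignment has $Q_b^2\geqslant1-4f$ for every $b$. By \eqref{f_list} and \eqref{f_uniform},
\begin{equation}\label{f_overlap}
\E\,\frac1T\sum_b\{1-|Q_b(\hat x)|\}\leqslant C\eta+o(1).
\end{equation}

It remains to fix one sign per block. Given the curves and the games used so far, the games set aside on plateau $b$ have independent winner-loser pairs $(i,j)$ with probabilities $n^{-2}\{1+\gamma(x_{ib}-x_{jb})\}$. Their number tends to infinity. The average of $\hat x_{ib}-\hat x_{jb}$ over them is therefore $2\gamma Q_b(\hat x)+o_p(1)$. Reverse all estimated bits in block $b$ if this average is negative. The overlap becomes $|Q_b(\hat x)|-o_p(1)$. By \eqref{f_overlap}, the resulting estimator has mean squared error at most $C\eta+o(1)$ per bit, averaged over items and blocks. The posterior mean does at least as well, and by symmetry its error is the same for all items and blocks. By \eqref{f_linear}, the left side of \eqref{f_global} is at most $C\eta\gamma^2\leqslant\epsilon V$. \qed

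\subsection{Proof of Theorem \ref{theorem_eb}}

Write $\hat p^{\,\Pi'}_{ij}$ for the estimate at time $t$ after $r$ sweeps of Algorithm \ref{Algorithm1} with a working prior $\Pi'$. By Theorem \ref{theorem_pos}, fix $r$ such that $\E\{\hat p^{\,\Pi}_{12}-p^*_{12}(t)\}^2\leqslant\epsilon/8$ for all large $n$, uniformly in $\Pi$. By Lemma \ref{lemma_couple}, fix $N$ such that, for large $n$, $Y_{\{1,2\},r}$ consists of two disjoint trees with at most $N$ games in all, with probability at least $1-\epsilon/16$.

On this event $\hat p^{\,\Pi'}_{12}$ is a ratio of two expectations over independent curves with law $\Pi'$. The integrands are bounded Lipschitz functions of at most $2N+2$ values of these curves. The denominator is at least $\sigma(-2R)^N$. Hence $|\hat p^{\,\Pi'}_{12}-\hat p^{\,\Pi}_{12}|\leqslant C(N,\kappa)\zeta$ whenever the two priors have a coupling with $\sup_s\E|\theta(s)-\theta'(s)|\leqslant\zeta$.

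Round times, values and probabilities to fine grids. By Assumption \ref{A_pi}, this gives a finite set $\mathcal N$ of finitely supported priors on step functions bounded by $R$, such that every admissible $\Pi$ has such a coupling with a member of $\mathcal N$. For small $\zeta$ and large $n$,
\begin{equation}\label{f_net}
\sup_\Pi\ \min_{\Pi'\in\mathcal N}\E\{\hat p_{12}^{\,\Pi'}-p_{12}^*(t)\}^2\leqslant\epsilon/2 .
\end{equation}

Set each game aside with probability $n^{-1/2}$, and run the algorithm on the rest for every $\Pi'\in\mathcal N$. This changes \eqref{f_net} by $o(1)$ and takes $O(n)$ expected operations. Fix an interval $I\subset[0,1]$ that contains $t$ and has length $h$, where $2Bh^\beta\leqslant\epsilon/2$. Let $\tilde p$ be the candidate with the smallest Brier score on the games set aside in $I$.

Given the curves and the other games, these games have independent uniform pairs and times, and their number tends to infinity. Each score is thus within $o_p(1)$ of its conditional mean, uniformly in $\Pi$. Up to a term common to all candidates, that mean is the average of $\{\hat p^{\,\Pi'}_{ij}-p_{ij}(s)\}^2$ over pairs and $s\in I$. Replacing $p_{ij}(s)$ by $p_{ij}(t)$ changes it by at most twice the average of $|p_{ij}(s)-p_{ij}(t)|$, a quantity with mean at most $Bh^\beta$. By exchangeability of the items,
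\[
\E\{\tilde p_{12}(t)-p_{12}(t)\}^2\leqslant\min_{\Pi'\in\mathcal N}\E\{\hat p^{\,\Pi'}_{12}-p_{12}(t)\}^2+\epsilon/2+o(1).
\]
The risk of any estimator is the Bayes risk plus its mean squared distance from $p_{12}^*(t)$. Subtracting the Bayes risk from both sides and using \eqref{f_net} proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem[Araya et al.(2023)]{Araya2023} Araya, E., Karl\'e, E. and Tyagi, H. (2023). Dynamic ranking and translation synchronization. \emph{Information and Inference}. arXiv:2207.01455.

\bibitem[Axelrod et al.(2024)]{Axelrod2024} Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. \emph{Annals of Statistics} 52.

\bibitem[Axelrod et al.(2020)]{Axelrod2020} Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}.

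\bibitem[Bong et al.(2020)]{Bong2020} Bong, H., Li, W., Shrotriya, S. and Rinaldo, A. (2020). Nonparametric estimation in the dynamic Bradley-Terry model. \emph{AISTATS}. arXiv:2003.00083.

\bibitem[Boutros and Caire(2002)]{Boutros2002} Boutros, J. and Caire, G. (2002). Iterative multiuser joint decoding: unified framework and asymptotic analysis. \emph{IEEE Transactions on Information Theory} 48.

\bibitem[Bradley and Terry(1952)]{BT1952} Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39.

\bibitem[Cantwell and Moore(2022)]{Cantwell2022} Cantwell, G. T. and Moore, C. (2022). Belief propagation for permutations, rankings, and partial orders. \emph{Physical Review E} 105. arXiv:2110.00513.

\bibitem[Dangauthier et al.(2007)]{Dangauthier2007} Dangauthier, P., Herbrich, R., Minka, T. and Graepel, T. (2007). TrueSkill through time: revisiting the history of chess. \emph{NIPS}.

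\bibitem[El Alaoui and Montanari(2021)]{ElAlaoui2021} El Alaoui, A. and Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs. \emph{Probability Theory and Related Fields}. arXiv:1904.03313.

\bibitem[Fahrmeir and Tutz(1994)]{FT1994} Fahrmeir, L. and Tutz, G. (1994). Dynamic stochastic models for time-dependent ordered paired comparison systems. \emph{Journal of the American Statistical Association} 89.

\bibitem[Glickman(1999)]{Glickman1999} Glickman, M. E. (1999). Parameter estimation in large dynamic paired comparison experiments. \emph{Applied Statistics} 48.

\bibitem[Karl\'e and Tyagi(2023)]{Karle2023} Karl\'e, E. and Tyagi, H. (2023). Dynamic ranking with the BTL model: a nearest neighbor based rank centrality method. \emph{Journal of Machine Learning Research} 24. arXiv:2109.13743.

\bibitem[Last and Penrose(2017)]{Last2017} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

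\bibitem[Maystre et al.(2019)]{Maystre2019} Maystre, L., Kristof, V. and Grossglauser, M. (2019). Pairwise comparisons with flexible time-dynamics. \emph{KDD}.

\bibitem[McDiarmid(1989)]{McDiarmid1989} McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

\bibitem[Mossel et al.(2016)]{MNS2016} Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Annals of Applied Probability} 26.

\bibitem[Negahban et al.(2017)]{Negahban2017} Negahban, S., Oh, S. and Shah, D. (2017). Rank Centrality: ranking from pairwise comparisons. \emph{Operations Research} 65.

\bibitem[Pearl(1988)]{Pearl1988} Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

\bibitem[Polyanskiy et al.(2010)]{PPV2010} Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Transactions on Information Theory} 56.

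\bibitem[Rebeschini and van Handel(2015)]{Rebeschini2015} Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability} 25.

\bibitem[Tian et al.(2023)]{Tian2023} Tian, X.-Y., Shi, J., Shen, X. and Song, K. (2023). A spectral approach for the dynamic Bradley-Terry model. arXiv:2307.16642.

\bibitem[Yu and Polyanskiy(2024)]{Yu2024} Yu, Q. and Polyanskiy, Y. (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Transactions on Information Theory} 70.

\bibitem[Zanetti(2026)]{Zanetti2026} Zanetti, L. (2026). Matrix concentration inequalities for time-inhomogeneous Markov chains. arXiv:2605.24445.

\end{thebibliography}

\end{document}
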